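\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}

\newcommand{\p}{\mathrm{P}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\conp}{\mathrm{coNP}}
\newcommand{\sat}{\mathrm{SAT}}

\begin{document}
\sloppy
\title{A Short Proof That Backbones Are Opaque\\ If $\p\neq\np\cap\conp$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hemaspaandra and Narv\'aez proved that if $\p\neq\np\cap\conp$, then
there are polynomial-time recognizable sets of satisfiable formulas of
two kinds. In the first, a backbone is easy to name but its value is hard
to compute. In the second, a backbone containing nearly half of the
variables always exists but no sizable backbone can be found efficiently.
We give a short proof of both results from a single formula template,
using only the NP-completeness of SAT\@. The proof also yields their
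frequency-of-hardness theorems, which assume that some set in
$\np\cap\conp$ is frequently hard. For the second result, the argument
needs only a P-inseparable pair of disjoint NP sets, and under that
assumption it shows that finding even one backbone variable is hard on
formulas that are easy to satisfy.\\[5pt]
Key Words: backbones, structural complexity theory, $\np\cap\conp$,
disjoint NP pairs.
\end{abstract}

\section{Introduction}

A backbone records something on which all solutions of a boolean formula
agree. The name is due to Monasson et al.~\cite{MZKST99}, and we use the
definition of Williams, Gomes, and Selman~\cite{WGS03}.

\begin{definition}
A set $S$ of variables of a boolean formula $F$ is a \emph{backbone} of
$F$ if exactly one assignment to $S$ extends to a satisfying assignment
of $F$. That assignment is the \emph{value} of $S$. A backbone is
\emph{nontrivial} if it is nonempty.
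\end{definition}

Call a variable of a satisfiable formula \emph{frozen} if it has the same
value in all satisfying assignments. The backbones of a satisfiable
formula are then exactly the sets consisting of frozen variables. For
example, in $(a\lor b)\land(a\lor\overline b)$ only $a$ is frozen, so the
backbones are $\emptyset$ and $\{a\}$.

Does knowing that a large backbone exists help us to find one? Does
finding one help us to learn its value? Hemaspaandra and
Narv\'aez~\cite{HN17} showed that both answers can be no, provided
$\p\neq\np\cap\conp$. (That hypothesis holds if integers cannot be
factored in polynomial time.) Their proof, the only earlier one we know
of, builds a special version of the Cook--Levin reduction that is
invertible and gives different machines disjoint sets of variables. It
then needs a case analysis and a counting argument to deal with backbones
made of the reduction's own variables.

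The proof given here uses none of these steps. It rests on two
observations. First, let $T$ be a conjunction of literals on distinct
fresh variables. Then $T\lor\varphi$ is always satisfiable, the variables
of $\varphi$ are never frozen in it, and the variables of $T$ are frozen
exactly when $\varphi$ is unsatisfiable. Thus the internal structure of
$\varphi$ is irrelevant. Second, the signs of the literals in $T$ are ours
to choose, so they can spell out the input of the reduction. One
conjunction then serves as the backbone, as the padding that makes the
backbone large, and as the label that makes the formula recognizable.

Section~\ref{s:results} states and proves the theorems.
Section~\ref{s:related} compares the proof with the original and credits
the ideas it uses.

\section{Results}\label{s:results}

Section~\ref{ss:core} treats worst-case hardness, and
Section~\ref{ss:frequency} counts the hard instances. Strings are binary.
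Formulas are built from variables using $\land$, $\lor$, and negation, and
as in~\cite{HN17} they need not be in CNF\@. The only outside result used
in the proofs is the Cook--Levin theorem~\cite{Coo71,Kar72,Lev73}: for
each $B\in\np$ there is a polynomial-time computable map
$x\mapsto\varphi_x$ from strings to formulas such that $x\in B$ if and
only if $\varphi_x\in\sat$.

\subsection{Core Results}\label{ss:core}

The first theorem concerns the value of a known backbone. It is
Theorem~2.2 of~\cite{HN17}, and it implies Theorem~2.1 there.

\begin{theorem}\label{t:value}
Assume $\p\neq\np\cap\conp$, and fix an integer $k\geq1$. Then some set
$A\subseteq\sat$ with $A\in\p$ has the following properties.
\begin{enumerate}
\item Some polynomial-time function $f$ maps each $F\in A$ to a backbone
of $F$ with exactly $k$ variables.
\item No polynomial-time function $g$ maps each $F\in A$ to the value of
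the backbone $f(F)$.
\end{enumerate}
\end{theorem}

The second theorem concerns finding a backbone. It implies Theorems~2.3
and~2.4 of~\cite{HN17}, which rule out finding a backbone that contains at
least $(2\delta)\%$ of the variables.

\begin{theorem}\label{t:find}
Assume $\p\neq\np\cap\conp$, and fix $0<\delta\leq1$. Then some set
$A\subseteq\sat$ with $A\in\p$ has the following properties.
\begin{enumerate}
\item Every $F\in A$ has a backbone containing at least $(50-\delta)\%$
of its variables.
\item No polynomial-time function $g$ maps each $F\in A$ to a nontrivial
backbone of $F$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{t:value} and~\ref{t:find}]
Let $B\in\np\cap\conp$. The Cook--Levin theorem gives polynomial-time
computable formulas $\varphi_x$ and $\psi_x$ such that
\[
\varphi_x\in\sat\iff x\in B,
\qquad
\psi_x\in\sat\iff x\notin B.
\]
Call their variables $y_1,\ldots,y_t$, where $t\geq1$. The two formulas
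may share variables. Let $c=k$ for Theorem~\ref{t:value} and
$c=\lceil25/\delta\rceil$ for Theorem~\ref{t:find}. Put
\[
w=0^{ct}1x,\qquad m=|w|,
\]
and let $\overline w$ be the bitwise complement of $w$. Take fresh
variables $u=(u_1,\ldots,u_m)$ and $v=(v_1,\ldots,v_m)$. Write $[u=w]$ for
the conjunction whose $i$th literal is $u_i$ if $w_i=1$ and
$\overline{u_i}$ if $w_i=0$. Define
\begin{align*}
F_x&=\bigl([u=w]\lor\varphi_x\bigr)\land
     \bigl([u=\overline w]\lor\psi_x\bigr),\\
G_x&=\bigl([u=w]\lor\varphi_x\bigr)\land
     \bigl([v=\overline w]\lor\psi_x\bigr).
\end{align*}
The set $A$ consists of all the $F_x$ for Theorem~\ref{t:value}, and of
all the $G_x$ for Theorem~\ref{t:find}.

\medskip\noindent{\bf\boldmath $A\in\p$:}
The signs in the leading conjunction spell $w$, and $x$ is what follows
the first $1$ of $w$. So, given a string, read off $x$ in this way
(rejecting if that is impossible), build the formula for $x$, and compare
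it with the given string. This also shows that distinct strings $x$ yield
distinct formulas.

\medskip\noindent{\bf\boldmath The backbones of $F_x$:}
If $x\notin B$, then $\varphi_x$ is unsatisfiable, so $F_x$ forces $u=w$;
and $u=w$ together with a solution of $\psi_x$ does satisfy $F_x$.
Symmetrically, if $x\in B$, then $F_x$ is satisfiable and forces
$u=\overline w$. Since $m\geq k$, the constant function
$f(F)=\{u_1,\ldots,u_k\}$ gives a backbone of every $F_x$. Since $w$
begins with $0$,
\begin{equation}\label{e:value}
\text{the frozen value of $u_1$ in $F_x$ is true if and only if $x\in B$.}
\end{equation}

\noindent{\bf\boldmath The backbones of $G_x$:}
Setting $u=w$ and $v=\overline w$ satisfies $G_x$ whatever the $y_j$ are.
So $G_x$ is satisfiable and no $y_j$ is frozen. If $\varphi_x$ is
unsatisfiable, then $G_x$ forces $u=w$, so every $u_i$ is frozen. If
$\varphi_x$ is satisfiable, then a solution of $\varphi_x$ together with
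$v=\overline w$ satisfies $G_x$ whatever $u$ is, so no $u_i$ is frozen.
The same holds for $\psi_x$ and $v$. Hence
\begin{equation}\label{e:find}
\text{the set of frozen variables of $G_x$ is }
\begin{cases}
\{v_1,\ldots,v_m\}&\text{if $x\in B$,}\\
\{u_1,\ldots,u_m\}&\text{if $x\notin B$.}
\end{cases}
\end{equation}
As $t\leq m/c$, the fraction of variables that are frozen is
\[
\frac{m}{2m+t}\;\geq\;\frac{c}{2c+1}\;=\;\frac12-\frac1{4c+2}
\;\geq\;\frac{50-\delta}{100}.
\]

\noindent{\bf Hardness:}
Given a polynomial-time function $g$, define a polynomial-time algorithm
$D_g$ as follows. For Theorem~\ref{t:value}, it accepts $x$ exactly when
$g(F_x)$ sets $u_1$ to true. For Theorem~\ref{t:find}, it accepts $x$
exactly when $g(G_x)$ contains some $v_i$. By~\eqref{e:value}
and~\eqref{e:find}, $D_g$ correctly decides whether $x\in B$ whenever $g$
succeeds on the formula for $x$. So if we choose $B\notin\p$, no $g$
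succeeds on all of $A$.
\end{proof}

The analysis of $G_x$ treated $\varphi_x$ and $\psi_x$ separately, so it
does not need them to describe complementary sets. Disjoint sets $B$ and
$C$ are \emph{P-inseparable} if no set in $\p$ contains $B$ and is
disjoint from $C$. Such a pair of NP sets exists if $\p\neq\np\cap\conp$
(take $C=\overline B$), and also if $\p\neq\mathrm{UP}$~\cite{GS88}.

\begin{theorem}\label{t:pairs}
If there is a P-inseparable pair of disjoint NP sets, then the conclusion
of Theorem~\ref{t:find} holds for every $0<\delta\leq1$. Moreover, $A$ can
be chosen so that a polynomial-time function maps each $F\in A$ to a
satisfying assignment of $F$.
\end{theorem}

\begin{proof}
Let $(B,C)$ be the pair, and build $G_x$ as before, but with
$\psi_x\in\sat\iff x\in C$. At least one of $\varphi_x$ and $\psi_x$ is
unsatisfiable, so at least $m$ variables are frozen. If $x\in B$ then only
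the $v_i$ are frozen, and if $x\in C$ then only the $u_i$ are. So if $g$
always found a nontrivial backbone, $D_g$ would separate $B$ from $C$.
Finally, $G_x$ is satisfied by setting $u=w$, $v=\overline w$, and every
$y_j$ to false.
\end{proof}

\subsection{Frequency of Hardness}\label{ss:frequency}

Worst-case hardness leaves open the possibility that failures are rare.
However, each error of $D_g$ comes from a different failure of $g$, so any
lower bound on the number of errors for $B$ carries over to $A$. The next
theorem makes this precise. It contains Theorems~2.5 and~2.6
of~\cite{HN17} and their versions for general $k$ and $\delta$. ``Almost
every'' means all but finitely many.

\begin{theorem}\label{t:frequency}
Let $h$ be a nondecreasing function on the nonnegative reals, and let
$B\in\np\cap\conp$. Suppose that every polynomial-time algorithm, for
almost every $n$ (respectively, for infinitely many $n$), is wrong about
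membership in $B$ on at least $h(n)$ strings of length at most $n$. Fix
$k\geq1$ and $0<\delta\leq1$. Then for each of Theorems~\ref{t:value}
and~\ref{t:find} there are an $\epsilon>0$ and a set $A\subseteq\sat$ with
$A\in\p$ such that the following hold.
\begin{enumerate}
\item $A$ satisfies part~1 of that theorem.
\item Every polynomial-time function $g$, for almost every $N$
(respectively, for infinitely many $N$), fails at the task in part~2 of
that theorem on at least $h(N^\epsilon)$ members of $A$ of length at
most~$N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Build $A$ from $B$ as in Section~\ref{ss:core}; only part~2 remains to be
shown. Choose $d\geq1$ so that, for all large $n$, strings of length at
most $n$ yield formulas of length at most $n^d$. Fix $0<\epsilon<1/d$, and
let $n(N)=\lceil N^\epsilon\rceil$. Then $n(N)^d\leq N$ for all large $N$.

Now let $g$ be a polynomial-time function. Call $n$ \emph{bad} if $D_g$
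errs on at least $h(n)$ strings of length at most $n$. If $N$ is large and
$n(N)$ is bad, those strings yield at least $h(n(N))\geq h(N^\epsilon)$
distinct members of $A$, each of length at most $N$, on which $g$ fails.
By hypothesis, almost every $n$ is bad (respectively, infinitely many
are). Since $n(N)$ increases to infinity in steps of at most one, $n(N)$
is bad for almost every $N$ (respectively, for infinitely many
$N$).\footnote{The exponent is as good as that in~\cite{HN17}. Writing
down $t$ distinct variables takes $\Omega(t\log t)$ bits, so $F_x$ and
$G_x$ have length $O(|\varphi_x|+|\psi_x|+|x|\log|x|)$. Thus if
$\varphi_x$ and $\psi_x$ have length $O(|x|^q)$ with $q\geq1$, then every
positive $\epsilon<1/q$ works. If $q>1$, the same proof with
$n(N)=\lceil\gamma N^{1/q}\rceil$, for a small constant $\gamma>0$, gives
the bound $h(\gamma N^{1/q})$.}
\end{proof}

\section{Related Work}\label{s:related}

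Theorems~\ref{t:value}, \ref{t:find}, and~\ref{t:frequency} are due to
Hemaspaandra and Narv\'aez~\cite{HN17}, apart from the replacement of
their $(2\delta)\%$ threshold by a single variable. We keep their overall
plan of combining formulas for a set and its complement, a plan that goes
back to Borodin and Demers~\cite{BD76}. We also keep their use of blocks
of fresh variables, and their transfer of error counts along a one-to-one
reduction, for which they cite Hemaspaandra, Hemaspaandra, and
Menton~\cite{HHM13} as a precedent.

Their formulas have the shape $(T\land\varphi_x)\lor(T'\land\psi_x)$,
where $T$ and $T'$ are conjunctions of literals. Our $F_x$ is logically
equivalent to a formula of that shape, so for Theorem~\ref{t:value} the
saving lies in letting the backbone carry $x$. This removes the invertible
reduction, which they construct in an appendix following
Galil~\cite{Gal74}. That appendix already writes $x$ in the signs of
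literals, though in a separate tautological clause, and using padding to
make reductions invertible is a classical idea~\cite{BH77}.

For Theorem~\ref{t:find} the mechanism is different. In their formula,
the \emph{satisfiable} side freezes its block, and any frozen variables of
that side stay frozen. They use disjointness and counting to show that a
sizable backbone must meet a block. (Disjointness could also be used to
lower their threshold to one variable.) In $G_x$, the
\emph{unsatisfiable} side freezes its block and nothing else is frozen, so
there is no further case to exclude. The same change accounts for
Theorem~\ref{t:pairs}. Their formula is unsatisfiable when $\varphi_x$ and
$\psi_x$ both are, and each of its solutions reveals whether $x\in B$,
whereas $G_x$ always has an obvious solution.

The fact that a fresh variable $z$ is frozen in $z\lor\varphi$ exactly
when $\varphi$ is unsatisfiable is folklore; it is the usual way to see
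that recognizing frozen variables is coNP-hard. For the complexity of such
recognition problems see B\"ohler et al.~\cite{BCGRSV12} and de Haan,
Kanj, and Szeider~\cite{HKS13}, and for the hardness of approximating the
backbone of an arbitrary formula see Kilby et al.~\cite{KSTW05}. The task
of picking an unsatisfiable formula from two that are not both
satisfiable, and its link to disjoint NP pairs, are familiar from feasible
interpolation in proof complexity; see Pudl\'ak~\cite{Pud03}.

In a later paper, Hemaspaandra and Narv\'aez~\cite{HN17b} assume only
$\p\neq\np$ and obtain easily recognized families on which it is hard to
decide whether a large backbone exists. That is a different problem from
the ones treated here, in which existence is guaranteed.

\section{Conclusions}

If $\p\neq\np\cap\conp$, both forms of opacity follow from the template
$([u=w]\lor\varphi_x)\land([v=\overline w]\lor\psi_x)$. When $u$ and $v$
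are the same variables, the backbone is known and its value tells whether
$x\in B$. When they are different variables, the location of any
nontrivial backbone tells whether $x\in B$. In both cases $w$ displays
$x$, which makes the family recognizable and lets it inherit, up to a
polynomial change of length, the frequency of hardness of $B$.

\end{document}
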